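\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\trd}{d_{\mathrm{tr}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Agnostic Product Mixed State Tomography at Every Error Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given copies of an arbitrary $n$-qubit state $\rho$, we seek a product mixed state close to $\rho$ in trace distance. Let $\opt$ be the distance of the best one. Arulandu, Diakonikolas, Kane and Li achieve error $O(\opt\log(1/\opt))+\epsilon$ in polynomial time when $\opt$ is below a small constant, and they ask whether dimension-independent guarantees survive when $\opt$ is close to $1$. We show that they do, for every $\opt<1$, using only single-qubit measurements and one step of adaptivity.
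\begin{itemize}[leftmargin=*]
\item If $\opt\le1-\alpha$, then in time $(n/\alpha)^{O(k)}$ we output at most $\lceil1/\alpha\rceil$ product states, one of which is within distance $1-\exp(-O(k\alpha^{-1/k}\log(2/\alpha)))$ of $\rho$. In quasi-polynomial time the distance is $1-\alpha^{O(\log(1/\alpha))}$. For $\opt<1/2$ a single state suffices.
\item Unless exponentially many copies are used, a list of size $\Omega(1/\alpha)$ is necessary, and $1/2$ is the exact threshold for a single state. A Quantum Statistical Query lower bound matches our tradeoff between time and error, up to a constant factor in $k$, for $k\le\log(1/\alpha)/\log\log(1/\alpha)$.
\end{itemize}
The main difficulty has no classical counterpart: accurate parameter estimates can describe a state orthogonal to $\rho$. We overcome it by showing that a slowly varying classical filter on random Pauli outcomes behaves like a quantum filter on the state.
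\end{abstract}

\section{Introduction}

\paragraph{Background and Motivation}
Agnostic tomography asks for a good description of an unknown state within an ansatz class that need not contain it. For pure ansatz classes, such as stabilizer states and pure product states, there are algorithms that succeed even when the best description accounts for a small part of the state~\cite{GIKL24,CGYZ25,BBK25,BHN26}.

For mixed ansatz classes, the first efficient algorithm is due to Arulandu, Diakonikolas, Kane and Li~\cite{ADKL25}. It learns product mixed states to trace distance $O(\opt\log(1/\opt))+\epsilon$, provided that $\opt$ is below a small constant. This proviso is restrictive, because modeling errors in different parts of a large system accumulate. Even the state $|W\rangle=n^{-1/2}\sum_i|e_i\rangle$, which has a single excitation, is at distance more than $1/2$ from every product state for large $n$. Removing the proviso is the first open problem listed in~\cite{ADKL25}, where it is conjectured that classical list learning can help.

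\paragraph{Summary of Contributions}
We solve this problem. We extend the main theorem of~\cite{ADKL25} to the whole range $\opt<1$, with the same kind of measurements. We also determine how many hypotheses must be returned, and give evidence that our dependence on $1-\opt$ is essentially the right one for polynomial time.

\subsection{Our Results}

The question we address is the following.
\begin{center}
\emph{If some product mixed state accounts for one percent of $\rho$, can one efficiently find\\ a product mixed state that accounts for a constant fraction of $\rho$?}
\end{center}

\paragraph{Formal Setup}
Let $\mathcal M_n$ be the set of product mixed states on $n\ge2$ qubits, and $\opt=\min_{\pi\in\mathcal M_n}\trd(\rho,\pi)$. Since distances will be close to $1$, we work with the \emph{overlap} $\ov(\rho,\sigma)=1-\trd(\rho,\sigma)$.

\begin{definition}[List Semi-Agnostic Learning]
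The learner receives $\alpha\in(0,1]$ and copies of a state $\rho$ with $\opt\le1-\alpha$, and outputs a list of states in $\mathcal M_n$. It \emph{achieves overlap} $\beta$ if some member $\hat\pi$ of the list has $\trd(\rho,\hat\pi)\le1-\beta$.
\end{definition}

The goal is a value of $\beta$ that does not depend on $n$. The next two theorems are special cases of Theorem~\ref{thm:main}.

\begin{theorem}[Semi-Agnostic Learner for Every $\opt<1$]\label{thm:list}
Let $1\le k\le\log_2(2/\alpha)$ be an integer. There is a learner that uses $(n/\alpha)^{O(k)}$ copies and time, outputs at most $\lceil1/\alpha\rceil$ states, and with probability $0.9$ achieves overlap
\[
\exp\big(-O(k\,\alpha^{-1/k}\log(2/\alpha))\big).
\]
It uses two rounds of single-copy, single-qubit projective measurements.
\end{theorem}

\begin{theorem}[A Single Hypothesis for $\opt<1/2$]\label{thm:single}
Let $0<\delta\le1/10$ and suppose $\opt\le1/2-\delta$. With the same kind of measurements and $\poly(n/\delta)$ copies and time, one can output a single $\hat\pi\in\mathcal M_n$ such that $\trd(\rho,\hat\pi)\le1-\delta^{O(\log\log(1/\delta))}$ with probability $0.9$.
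\end{theorem}

\paragraph{Discussion}
For every fixed $c>0$, Theorem~\ref{thm:list} gives overlap $\exp(-O(\alpha^{-c}))$ in time $\poly(n/\alpha)$. For $\alpha\le1/2$ and $k=\Theta(\log(1/\alpha))$ it gives overlap $\alpha^{O(\log(1/\alpha))}$. Overlap and fidelity are polynomially related, so both statements also hold for fidelity. We do not improve the error for small $\opt$. Appending the output of~\cite{ADKL25} to our list gives an error that is $O(\opt\log(1/\opt))+\epsilon$ for small $\opt$ and stays below $1$, uniformly in $n$, for every $\opt<1$.

It may seem that one could test the members of the list and keep the best. This is impossible, even with unbounded computation.

\begin{theorem}[Lists Are Necessary]\label{thm:lb-list}
There are constants $c,C>0$ such that the following holds for all integers $L\ge2$ and $n\ge C\log L$. For every learner that uses at most $2^{cn}$ copies and outputs $\ell$ product states, there is a state with $\opt\le1-1/L$ on which it achieves overlap $2^{-cn}$ with probability at most $\ell/L+2^{-cn}$.
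\end{theorem}

Taking $L=2$ shows that the threshold in Theorem~\ref{thm:single} is exact. Our last result concerns running time. A Quantum Statistical Query (QSQ)~\cite{AGY20} of tolerance $t$ is an observable $O$ with $\|O\|\le1$, and its answer is any number within $t$ of $\tr(O\rho)$.

\begin{theorem}[QSQ Lower Bound]\label{thm:lb-qsq}
Let $k\ge1$ be an integer with $m:=\lfloor\alpha^{-1/k}/2\rfloor\ge2k$, and let $n\ge4m^4$ exceed an absolute constant. Suppose a learner makes $q$ queries of tolerance $t$, outputs $\ell$ product states, and achieves overlap $2\cdot0.93^m$ with probability $2/3$ whenever $\opt\le1-\alpha$. Then $2q/t+\ell\ge n^{k/4}/2$.
\end{theorem}

Thus overlap $\exp(-\alpha^{-o(1)})$ has super-polynomial QSQ complexity. For $n\ge1/\alpha$, overlap $\exp(-\mathrm{polylog}(1/\alpha))$ requires complexity $n^{\Omega(\log(1/\alpha)/\log\log(1/\alpha))}$, and Theorem~\ref{thm:list} attains it with an exponent of the same order.

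\subsection{Our Techniques}

\paragraph{Locating the Best Product State}
Let $\pi$ be the best product state. We first find a short list containing a state $\tau$ whose single-qubit infidelities with $\pi$ sum to $R=O(k\alpha^{-1/k})$. We use the two-round scheme of~\cite{ADKL25}: Pauli measurements give approximate eigenbases, and measurements in those bases give eigenvalues. With lists in place of estimates, this yields $O(\alpha^{-4})$ candidates. To shorten the list, we run a miniature version of the scheme on a \emph{single} copy, using disjoint random sets of qubits for its steps. This is one measurement whose outcomes are the candidates, and it shows where the mass of $\rho$ lies.

\paragraph{From Parameters to Overlap}
For small $\opt$ the triangle inequality would now finish the proof. For large $\opt$ it says nothing. The state $|W\rangle$ has fidelity at least $1/e$ with a product state $\pi$ whose infidelities with $\tau=|0^n\rangle\langle0^n|$ sum to $1$. Yet $\tau$ is orthogonal to $|W\rangle$, and every diagonal state has fidelity at most $1/n$ with it. Adding noise therefore does not help. The learner must find the direction in $\C^n$ in which $\pi$ is coherently displaced from $\tau$.

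We show that the displacement matters only on nearly pure qubits, and only inside a subspace of dimension $\poly(R/\alpha)$. We find this subspace by filtering random Pauli outcomes. A reweighted outcome distribution need not come from any quantum state, so its moments need not obey the uncertainty principle. Lemma~\ref{lem:smooth} shows that they nearly do if the weights vary slowly. A subharmonicity argument then shows that a small random displacement in the subspace has the desired overlap with $\rho$.

\paragraph{List Learning Unbalanced Products}
The classical subroutine must estimate a binary product in summed squared Hellinger distance, without knowing the scales of its coordinates. An estimate of accuracy $R$ supplies enough information about these scales to reach accuracy about $\sqrt{kR}\,\alpha^{-O(1/k)}$. We start from the trivial estimate and iterate, using a multifilter that works for arbitrary seminorms.

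\subsection{Discussion and Open Problems}
Our best overlap is $\alpha^{O(\log(1/\alpha))}$, and we do not know whether $\alpha^{O(1)}$ can be reached in quasi-polynomial time. We have not optimized the polynomial factors in the copy complexity. Extending the result to qudits, with overlap independent of the local dimension, is also open.

\subsection{Related Work}

\paragraph{Agnostic Tomography}
The closest work is~\cite{ADKL25}. From it we take the two-round scheme, the idea of testing with vectors bounded both in $\ell_\infty$ and in variance, and the use of diagonal states for QSQ lower bounds. The algorithms of~\cite{GIKL24,CGYZ25,BBK25,BHN26,CC26} handle low fidelity but compete only with pure states. They give no guarantee here, since a product mixed state can have fidelity $2^{-n}$ with every pure state. Restricting a search over pure product states to a low-dimensional subspace is an idea from~\cite{BBK25}. The unbiased estimators in Section~\ref{sec:overlap} are those of classical shadows~\cite{HKP20}, and Lemma~\ref{lem:smooth} is in the spirit of the IMS localization formula~\cite{CFKS87}.

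\paragraph{Robust Statistics}
Filtering originates in~\cite{DKK16} and list-decodable mean estimation in~\cite{CSV17}. Lemma~\ref{lem:multi} adapts the multifilter of~\cite{DKS18,DKK20}. We also use sum-of-squares moment bounds~\cite{HL18,KSS18} and resilience~\cite{SCV18}. The higher-moment list learners of~\cite{DKS18,KSS18} give Euclidean error, which does not control the overlap between unbalanced products. Theorem~\ref{thm:lb-qsq} parallels the Gaussian lower bound of~\cite{DKS18} and uses the correlation method of~\cite{FGR13}. Classical mean estimation with corruption rate near $1/2$ is studied in~\cite{CSS24}.

\subsection{Organization}
Section~\ref{sec:prelim} collects basic facts. Section~\ref{sec:red} derives the main theorem from two ingredients, which are proved in Sections~\ref{sec:overlap} and~\ref{sec:classical}. Sections~\ref{sec:lb} and~\ref{sec:qsq} prove the lower bounds.

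\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. Unmarked norms are Euclidean norms of vectors and operator norms of matrices. We count arithmetic operations, and treat eigenvector computations and bounded semidefinite programs as exact. Exponentially small errors in them affect only constants.

\paragraph{Binary Products}
Let $P_\mu$ be the product distribution on $\{0,1\}^n$ with mean $\mu$. For distributions, $\ov(p,q)=\sum_x\min(p(x),q(x))$. Put $\sd_\mu(v)^2=\sum_i\mu_i(1-\mu_i)v_i^2$ and
\[
H(\mu,\nu)=\sum_iH_i,\qquad H_i=(\sqrt{\mu_i}-\sqrt{\nu_i})^2+(\sqrt{1-\mu_i}-\sqrt{1-\nu_i})^2 .
\]
Note that $\sqrt H$ is a metric and that $H(\mu,\nu)\le2\|\mu-\nu\|_1$.

\begin{fact}\label{f:H}
Let $H=H(\mu,\nu)$ and $v\in[-1,1]^n$.
\begin{enumerate}[label=(\alph*),nosep]
\item $\|\mu-\nu\|^2\le H$.
\item $|\sqrt{\mu_i(1-\mu_i)}-\sqrt{\nu_i(1-\nu_i)}|^2\le H_i$. Hence $\sd_\mu(v)\le\sd_\nu(v)+\sqrt H$.
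\item $|\ip{v,\mu-\nu}|\le2\sqrt H\,\sd_\nu(v)+H$.
\item There is an explicit \emph{witness} $v=v(\mu,\nu)=-v(\nu,\mu)\in[-1,1]^n$ with $\ip{v,\mu-\nu}\ge H/2$ and $\sd_\mu(v),\sd_\nu(v)\le\sqrt H$.
\end{enumerate}
\end{fact}
\begin{proof}
Write $\mu_i=\sin^2a$ and $\nu_i=\sin^2b$ with $a,b\in[0,\pi/2]$. Then $H_i/2\le\sin^2(a-b)\le H_i$ and $\mu_i-\nu_i=\sin(a-b)\sin(a+b)$, which gives (a). The difference in (b) is $\sin(a-b)\cos(a+b)$. For (c), use $\sin(a+b)\le\sin2b+|\sin(a-b)|$ and Cauchy--Schwarz. For (d), take $v_i=\sin(a-b)/\sin(a+b)$ with $0/0=0$, and use $\sin2a+\sin2b\le2\sin(a+b)$.
\end{proof}

\paragraph{Product States}
Let $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. Lift each Bloch vector $b$ to $b^\uparrow=(b,\sqrt{1-\|b\|^2})\in\mathbb R^4$. Two qubit states have fidelity $(1+\ip{b^\uparrow,b'^\uparrow})/2$. Hence
\[
D(\pi,\pi')^2:=\sum_i\|b_i^\uparrow-b_i'^\uparrow\|^2=4\sum_i\big(1-F(\pi_i,\pi_i')\big)
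\]
defines a metric $D$ on $\mathcal M_n$.

\begin{fact}\label{f:D}
In some product basis, write $\pi_i=\left(\begin{smallmatrix}1-\mu_i&\bar c_i\\c_i&\mu_i\end{smallmatrix}\right)$, and let $\tau_i=\diag(1-\nu_i,\nu_i)$. Then
\[
\max\{\|c\|^2,H(\mu,\nu)\}\le D(\pi,\tau)^2\lesssim\|c\|^2+H(\mu,\nu).
\]
\end{fact}
\begin{proof}
The part of $b_i$ orthogonal to the basis axis has length $2|c_i|$, so $\|c\|\le D$. Measurement does not decrease fidelity, so $H_i\le2(1-F(\pi_i,\tau_i))$. For the upper bound, deleting $c_i$ moves $b_i^\uparrow$ by at most $2\sqrt2|c_i|$, and the two diagonal states have infidelity at most $H_i$.
\end{proof}

\paragraph{Fidelity as a Seminorm}
Fix $\rho$. For $\sigma\succeq0$ let $f(\sigma)=\tr\sqrt{\sqrt\rho\,\sigma\sqrt\rho}$. This function is monotone and subadditive, $f(t\sigma)=\sqrt tf(\sigma)$, and $f(\sigma)\le\sqrt{\tr\sigma}$. For states $\sigma$, the Fuchs--van de Graaf inequalities give
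\begin{equation}\label{eq:fvdg}
f(\sigma)^2/2\le\ov(\rho,\sigma)\le f(\sigma).
\end{equation}
For a matrix $S$, define the seminorm $\|S\|_\rho=\|\sqrt\rho S\|_1=f(SS^\dagger)$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\|SO\|_\rho\le\|S\|_\rho\|O\|,\qquad\|OS\|_\rho\le\sqrt{\tr(\rho OO^\dagger)}\,\|S\|_F .
\end{equation}

\begin{fact}\label{f:chi}
If $\sigma'\succeq0$, $\sigma\succ0$ and $\chi=\tr(\sigma'^2\sigma^{-1})$, then $f(\sigma')^2\le2\sqrt\chi\,f(\sigma)$.
\end{fact}
\begin{proof}
For $t>0$, expanding $(t\sigma-\sigma')\sigma^{-1}(t\sigma-\sigma')\succeq0$ gives $2\sigma'\preceq t\sigma+\sigma'\sigma^{-1}\sigma'/t$. So $f(\sigma')\le\sqrt{t/2}\,f(\sigma)+\sqrt{\chi/(2t)}$. Now optimize over $t$.
\end{proof}

\section{Reduction from Agnostic Tomography to List Learning}\label{sec:red}

Here is the detailed form of our main result.

\begin{theorem}\label{thm:main}
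Let $\alpha\in(0,1]$, $0<\gamma\le\alpha/2$, let $k\ge1$ be an integer, and put $R=k\alpha^{-1/k}+\log(1/\gamma)$. There is an algorithm that uses two rounds of single-qubit projective measurements, takes $(n/\alpha)^{O(k)}\poly(1/\gamma)$ copies and time, and outputs at most $1/(\alpha-\gamma)$ product states. If $\opt\le1-\alpha$, then with probability $0.9$ it achieves overlap $\exp(-O(R\log(2R/\alpha)))$.
\end{theorem}

Theorem~\ref{thm:list} is the case $\gamma=\alpha^2/4$, for which $1/(\alpha-\gamma)\le1/\alpha+1/3$ and $R\lesssim k\alpha^{-1/k}$. Theorem~\ref{thm:single} is the case $\alpha=1/2+\delta$, $\gamma=\delta/2$, $k=1$. The proof uses the following two ingredients.

\begin{theorem}[From Parameters to Overlap]\label{thm:overlap}
Let $R\ge\log(1/\alpha)$ exceed a large absolute constant, and let $B=R/\alpha$. There is an algorithm that, given $\tau\in\mathcal M_n$, uses $\poly(n,B)$ copies of $\rho$ and time and outputs one state $\sigma\in\mathcal M_n$. If some $\pi\in\mathcal M_n$ has $D(\pi,\tau)^2\le R$ and $f(\pi)\ge\alpha$, then $f(\sigma)\ge B^{-O(R)}$ with probability $0.95$. The measurements are single-qubit and projective, and depend only on a given product eigenbasis of $\tau$.
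\end{theorem}

\begin{theorem}[List Learning Binary Products]\label{thm:classical}
There is an algorithm that, given $N=(n/\alpha)^{O(k)}/\delta$ samples from a distribution $p$ on $\{0,1\}^n$, runs in time $\poly(N)$ and outputs a nonempty list of at most $8/\alpha$ vectors in $[0,1]^n$. For every fixed $\mu$ with $\ov(p,P_\mu)\ge\alpha$, with probability $1-\delta$ the list contains $\nu$ with $H(\mu,\nu)\lesssim k\alpha^{-1/k}$.
\end{theorem}

\subsection{Setup}
We need to select from a list after seeing part of one sample. We use a tournament of robust tests in the style of Le Cam and Birg\'e~\cite{Bir06}.

\begin{lemma}\label{lem:select}
Let $r>0$ and a list $\cL\subset[0,1]^n$ be given, and suppose some $\nu^*\in\cL$ has $H(\mu,\nu^*)\le r$. Let $X\sim P_\mu$, and let $I\subseteq[n]$ contain each index independently with probability $1/4$. From $(I,X_I)$ one can efficiently select $\hat\nu\in\cL$ such that $H(\mu,\hat\nu)\lesssim r$, except with probability $|\cL|e^{-\Omega(r)}$.
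\end{lemma}
\begin{proof}
Call $\nu,\nu'$ \emph{far} if $H(\nu,\nu')\ge400r$. With $v=v(\nu,\nu')$, say that $\nu$ \emph{beats} $\nu'$ if $\sum_{i\in I}v_i(X_i-\frac{\nu_i+\nu_i'}2)>0$. Two vectors cannot beat each other. Output a vector that beats all vectors far from it, or any vector if there is none.

It suffices to show that $\nu^*$ beats each $\nu'$ with $h=H(\nu^*,\nu')\ge400r$. By Fact~\ref{f:H}(c,d), the sum has mean at least $\frac14(h/4-2\sqrt{rh}-r)\ge h/30$. Its terms are independent and bounded by $1$. By Fact~\ref{f:H}(a,b), its variance is at most $\sd_\mu(v)^2+\|\mu-\frac{\nu^*+\nu'}2\|^2\lesssim h$. Bernstein's inequality and a union bound finish the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Fix $\pi\in\mathcal M_n$ with $\ov(\rho,\pi)\ge\alpha$, and let $b_i$ be its Bloch vectors. Measuring $\pi$ in a product basis $u$ gives a product distribution $P_{\mu^u}$. Measuring $\rho$ gives a distribution that has overlap at least $\alpha$ with it. Let $\cL_u$ denote the list that Theorem~\ref{thm:classical} produces from such measurements of $\rho$.

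\paragraph{Candidates}
In the first round, compute $\cL_X,\cL_Y,\cL_Z$ for the three Pauli bases. Each triple of vectors from these lists gives estimates $\hat b_i=(1-2\nu^X_i,1-2\nu^Y_i,1-2\nu^Z_i)$. Associate with it the product basis $u$ whose $i$-th axis is parallel to $\hat b_i$ (arbitrary if $\hat b_i=0$). In the second round, compute $\cL_u$ for each of these $O(\alpha^{-3})$ bases. A \emph{candidate} is a product state that is diagonal in such a basis $u$, with mean vector in $\cL_u$.

Take $\delta$ to be a small multiple of $\alpha^3$. Then with probability $0.99$, every list computed in the two rounds contains a vector within $H$-distance $O(R)$ of the corresponding $\mu^u$. Fix lists with this property.

\paragraph{A Measurement That Names a Candidate}
Consider the following measurement of one copy. Give each qubit an independent uniform label from $\{X,Y,Z,*\}$. For each Pauli label, measure the qubits carrying it in that basis, and select from the corresponding list by Lemma~\ref{lem:select}. The resulting triple determines a basis $u$. Measure the qubits labeled $*$ in the basis $u$, select from $\cL_u$, and output the resulting candidate. In each selection, $r$ is a large constant multiple of $R$.

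Suppose the input is $\pi$. Given the labels, the qubits labeled $*$ are independent of the others. So the probability that the last selection fails is at most the sum, over all $u$, of its failure probability with $u$ fixed in advance. The total failure probability is thus $O(\alpha^{-4})e^{-\Omega(r)}\le\gamma/2$. If no selection fails, then $\sum_i\|\hat b_i-b_i\|^2\lesssim R$ by Fact~\ref{f:H}(a). The part of $b_i$ orthogonal to the $i$-th axis of $u$ has length at most $\|\hat b_i-b_i\|$. By Fact~\ref{f:D}, the output is then within $D$-distance $\Delta=O(\sqrt R)$ of $\pi$.

Since $\trd(\rho,\pi)\le1-\alpha$, on input $\rho$ the output is within $\Delta$ of $\pi$ with probability at least $\alpha-\gamma/2$.

\paragraph{Shortening the List}
With probability $0.99$, we can compute a distribution $\hat q$ within $\ell_1$-distance $\gamma/2$ of the outcome distribution on $\rho$, using $\poly(1/\gamma)$ copies. This needs no adaptivity within a copy. For each $u$, measure the qubits labeled $*$ in the basis $u$ regardless of the other outcomes, and count only the trials in which the first three selections produce $u$.

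Call a candidate \emph{heavy} if its $D$-ball of radius $2\Delta$ has $\hat q$-mass at least $\alpha-\gamma$. Keep a maximal family of heavy candidates whose balls are disjoint. It has at most $1/(\alpha-\gamma)$ members. There is a candidate within $\Delta$ of $\pi$, and it is heavy. Hence some kept candidate $\tau$ has $D(\pi,\tau)\le5\Delta$.

\paragraph{Output}
Apply Theorem~\ref{thm:overlap}, with a large constant multiple of $R$, to each kept candidate. By~\eqref{eq:fvdg} we have $f(\pi)\ge\alpha$, and the output for $\tau$ has the claimed overlap with probability $0.95$. All measurements after the first round depend only on the bases $u$, so they can all be made in the second round. \qed

\section{From Parameters to Overlap}\label{sec:overlap}

This section proves Theorem~\ref{thm:overlap}.

\subsection{Setup}
Work in the eigenbasis of $\tau$, ordered so that $\tau_i=\diag(1-\nu_i,\nu_i)$ with $\nu_i\le1/2$. Write $\pi$ as in Fact~\ref{f:D}, and replace $\nu_i$ by $\max(\nu_i,1/(2n))$. Then $\|c\|^2\le R$ and $H(\mu,\nu)\lesssim R$. Because $R$ is large, any quantity that is $O(\sqrt R\,B^{-3/2})$ is at most $\alpha/4$.

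Let $a=|0\rangle\langle1|$. For $y\in\C^n$, define the displacement
\[
Z(y)=\exp\Big(\sum_iy_ia_i^\dagger\Big)=\bigotimes_i\begin{pmatrix}1&0\\y_i&1\end{pmatrix}.
\]
Each column of $Z(y)$ has norm at most $e^{\|y\|^2/2}$. If $\mu_i<1$, then
\begin{equation}\label{eq:chol}
\pi_i=(1-\mu_i)\,Z(z_i)\diag(1,s_i^2)Z(z_i)^\dagger,\qquad z_i=\frac{c_i}{1-\mu_i},\quad s_i=\sqrt{\frac{\mu_i}{1-\mu_i}-|z_i|^2}.
\end{equation}
The algorithm runs one filter to adjust $\nu$, and a second to find a subspace $V\subseteq\C^n$. It then displaces the adjusted state by a random vector in $V$.

Both filters use the step size $\eta=B^{-10}/n^2$ and the ramp $g(t)=\min(1,\max(0,2-t))$. Let $\phi(t)=\int_0^tg^2$. Then $\phi(0)=0$, $\phi\le2$, and
\begin{equation}\label{eq:phi}
\phi(t+h)\ge\phi(t)+h\,g(t)^2-h^2 .
\end{equation}
Each filter makes $\poly(n,B)$ steps, and estimates the expectations it needs from fresh outcomes of one fixed measurement. With $\poly(n,B)$ copies, all estimates are as accurate as stated with probability $0.99$. We condition on this event.

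\subsection{Adjusting the Eigenvalues}
Let $x\in\{0,1\}^n$ be the outcome of measuring $\rho$ in the chosen basis. Starting from $m=0\in\mathbb R^n$, repeat the following.
\begin{enumerate}[nosep]
\item For $e_i=\E[g(\ip{m,x})^2x_i]$, compute estimates $\hat e_i\in[e_i,e_i+1/n]$.
\item If some $i$ has $m_i\le B^{-4}$ and $\hat e_i>2B^3\nu_i$, add $\eta$ to $m_i$. Otherwise stop.
\end{enumerate}
On stopping, set $\nu_i'=\min\{1/2,\max(\nu_i,B^{-4}\hat e_i)\}$.

\begin{lemma}\label{lem:eig}
There is a product state $\pi'$, with parameters $(\mu',c')$, such that $f(\pi')\ge\alpha/2$, $\|c'\|^2\le R$, $H(\mu',\nu')\lesssim R$, and $\mu_i'\le B^8\nu_i'$ for all $i$.
\end{lemma}
\begin{proof}
Always $m_i\le2B^{-4}$, which bounds the number of steps. When $m_i$ is increased we have $e_i\ge B^3\nu_i$, so by~\eqref{eq:phi} the potential $\E\,\phi(\ip{m,x})$ grows by at least $\eta B^3\nu_i/2$. Hence $\ip{m,\nu}\le4B^{-3}$. Since $\mu_i\le2\nu_i+2H_i$, we get $\ip{m,\mu}\lesssim B^{-3}$.

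At termination, $\nu_i'>\nu_i$ only if $m_i>B^{-4}$. So $\|\nu'-\nu\|_1\le\ip{m,e}+1\le3$, and $H(\mu,\nu')\lesssim R$. Also $e_i\le B^4\nu_i'$ for every $i$. Let $I=\{i:\mu_i>B^8\nu_i'\}$. On $I$ we have $\mu_i\le4(\sqrt{\mu_i}-\sqrt{\nu_i'})^2$, so $\sum_I\mu_i\lesssim R$ and $\sum_Ie_i\lesssim B^{-4}R\le B^{-3}$.

Let $\Pi$ project onto the strings that vanish on $I$, and let $G$ be the diagonal matrix with entries $g(\ip{m,x})$. By~\eqref{eq:holder} and Markov's inequality,
\[
\|(1-\Pi)\sqrt\pi\|_\rho\le\|(1-\Pi)G\sqrt\pi\|_\rho+\|(1-G)\sqrt\pi\|_F\le\Big(\sum_{i\in I}e_i\Big)^{1/2}+\ip{m,\mu}^{1/2}\le\alpha/2.
\]
Thus $f(\Pi\pi\Pi)\ge\alpha/2$. Let $\pi'$ be $\pi$ with the qubits in $I$ replaced by $|0\rangle\langle0|$. Then $\pi'\succeq\Pi\pi\Pi$ and $H(\mu',\mu)\le2\sum_I\mu_i\lesssim R$, which gives all four claims.
\end{proof}

From now on we drop the primes. Thus $\pi$ is the state given by Lemma~\ref{lem:eig}, and $\tau$ is the diagonal state with the adjusted mean $\nu$. Call qubit $i$ \emph{cold} if $\nu_i\le B^{-12}$, and \emph{hot} otherwise. Cold qubits have $\mu_i\le B^{-4}$.

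\subsection{Key Lemma: Slowly Varying Filters}\label{ssec:key}
In this subsection and the next, indices range over the cold qubits. Measure each of them in a uniformly random Pauli basis. Its outcome $\zeta_i$ consists of a basis and a sign $b$. Let $\xi_i$ equal $3b/2$, $3\mathrm ib/2$ or $0$ when the basis is $X$, $Y$ or $Z$, respectively. Let $\hat n_i$ equal $3$ for the outcome $(Z,-1)$, and $0$ otherwise. Define the Hermitian matrix
\[
\Gamma(\zeta)=\xi\xi^\dagger+\diag(\hat n_i-|\xi_i|^2),\qquad\|\Gamma(\zeta)\|\le6n .
\]
Write $\zeta\sim\zeta'$ if the two outcome strings differ in one position.

Let $J:\C^2\to\C^6$ be the isometry $Jv=3^{-1/2}\sum_\zeta\ip{e_\zeta,v}|\zeta\rangle$, where the $e_\zeta$ are the six Pauli eigenvectors. We view functions of the outcomes as diagonal operators. Then $J^\dagger\xi J=a$ and $J^\dagger\hat nJ=a^\dagger a$. Let $\mathbf J$ apply $J$ to every cold qubit, and put
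\[
P=JJ^\dagger,\qquad\tilde a=P\xi P=JaJ^\dagger,\qquad A_u=\sum_i\bar u_i\tilde a_i .
\]
Note that $A_u^\dagger\mathbf J=\mathbf J\sum_iu_ia_i^\dagger$.

Let $\psi$ be a purification of $\rho$ and $\Psi=\mathbf J\psi$. Without a filter, $\E[u^\dagger\Gamma u]=\|A_u\Psi\|^2$. The following lemma is the filtered version that we need.

\begin{lemma}\label{lem:smooth}
Let $\lambda\le1$, and let $G$ be a $[0,1]$-valued function of the outcomes with $\sum_{\zeta'\sim\zeta}(G(\zeta)-G(\zeta'))^2\le\lambda^2$ for every $\zeta$. If $u$ is a unit vector with $\E[G^2\,u^\dagger\Gamma u]\le\lambda$, then $\|A_uG\Psi\|^2\lesssim\lambda$.
\end{lemma}
\begin{proof}
Let $\Psi'=G\Psi$, and write $\ip{O}=\ip{\Psi',O\Psi'}$. We first claim that for every one-site operator $O$ with $\|O\|\lesssim1$ and $OP=0$, and every vector $v$,
\begin{equation}\label{eq:kill}
\Big\|\sum_iv_iO_i\Psi'\Big\|\lesssim\lambda\|v\| .
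\end{equation}
Indeed, $O_i\Psi=0$. So the component of this vector at $\zeta$ is
\[
\sum_iv_i\sum_{\zeta'}O(\zeta_i,\zeta_i')\,(G(\zeta')-G(\zeta))\,\Psi(\zeta'),
\]
where $\zeta'$ ranges over the strings that differ from $\zeta$ only at $i$. By Cauchy--Schwarz, its squared norm is $O(\|v\|^2)\sum_{\zeta'\sim\zeta}(G(\zeta')-G(\zeta))^2\|\Psi(\zeta')\|^2$. Summing over $\zeta$ proves~\eqref{eq:kill}.

Let $L=\sum_i\bar u_i\xi_i$. The hypothesis says that
\begin{equation}\label{eq:hyp}
\|L\Psi'\|^2+\sum_i|u_i|^2\ip{\hat n_i-|\xi_i|^2}\le\lambda .
\end{equation}
In particular $\|L\Psi'\|\lesssim1$. Decompose $\xi=\tilde a+\kappa+\xi(1-P)$ with $\kappa=(1-P)\xi P$, and put $A=A_u$ and $K=\sum_i\bar u_i\kappa_i$. Applying~\eqref{eq:kill} to $\xi(1-P)$ and to $\kappa^\dagger$ gives
\[
\|L\Psi'\|^2\ge\|(A+K)\Psi'\|^2-O(\lambda),\qquad\|K^\dagger\Psi'\|\lesssim\lambda .
\]
Operators on different sites commute, so
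\[
(A+K)^\dagger(A+K)=A^\dagger A+KA^\dagger+AK^\dagger+KK^\dagger+\sum_i|u_i|^2T_i,
\]
where $T=[\tilde a^\dagger,\kappa]+[\kappa^\dagger,\tilde a]+[\kappa^\dagger,\kappa]$.

Since $P\kappa=0$, we have $PTP=\kappa^\dagger\kappa=P|\xi|^2P-\tilde a^\dagger\tilde a$. Also $P\hat nP=\tilde a^\dagger\tilde a$. So $T'=T+\hat n-|\xi|^2$ satisfies $PT'P=0$, that is, $T'=T'(1-P)+(1-P)T'P$. Applying~\eqref{eq:kill} to the first summand and to the adjoint of the second gives $|\sum_i|u_i|^2\ip{T_i'}|\lesssim\lambda$.

Finally, $\|[A,A^\dagger]\|\le1$, so $|\ip{KA^\dagger}|\le\|K^\dagger\Psi'\|\,\|A^\dagger\Psi'\|\lesssim\lambda(1+\|A\Psi'\|)$. Substitute these bounds in~\eqref{eq:hyp} and drop $\ip{KK^\dagger}\ge0$. We obtain $\|A\Psi'\|^2\lesssim\lambda(1+\|A\Psi'\|)$, which proves the lemma.
\end{proof}

\subsection{Finding the Subspace}
For $M\succeq0$, let $Q(\zeta)=\tr(M\Gamma(\zeta))$ and $G=g(Q)$. Let $V$ be the span of the eigenvectors of $M$ with eigenvalue above $B^{-9}$. Starting from $M=0$, repeat the following.
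\begin{enumerate}[nosep]
\item Compute a Hermitian estimate $\hat\Gamma$ of $\E[G^2\Gamma]$ with error at most $B^{-3}$ in operator norm.
\item If some unit vector $u\perp V$ has $u^\dagger\hat\Gamma u>2B^{-3}$, add $\eta uu^\dagger$ to $M$. Otherwise stop.
\end{enumerate}
By~\eqref{eq:phi}, each step increases $\E\,\phi(Q)$ by at least $\eta B^{-3}-36\eta^2n^2\ge\eta B^{-3}/2$. A step changes $M$ only on the invariant subspace $V^\perp$, where $M\preceq B^{-9}$. Hence the procedure stops after $\poly(n,B)$ steps, and then
\begin{equation}\label{eq:M}
\tr M\le4B^3,\qquad\|M\|\le2B^{-9},\qquad\dim V\le4B^{12},
\end{equation}
and $\E[G^2u^\dagger\Gamma u]\le3B^{-3}$ for all unit vectors $u\perp V$.

Define $z,s$ on the cold qubits by~\eqref{eq:chol}, so that $\|z\|^2\le2R$. Let $z_V$ be the projection of $z$ onto $V$, and let
\[
S_0=\bigotimes_{i\text{ cold}}\sqrt{1-\mu_i}\,\diag(1,s_i)\otimes\bigotimes_{i\text{ hot}}\sqrt{\pi_i}.
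\]
Then $\|Z(z)S_0\|_\rho=f(\pi)\ge\alpha/2$.

\begin{lemma}\label{lem:project}
$\|Z(z_V)S_0\|_\rho\ge\alpha/4$.
\end{lemma}
\begin{proof}
\emph{The filter varies slowly.} Changing $\zeta_i$ changes $Q$ by $O(|(M\xi)_i|+M_{ii})$. We have $\|M\xi\|^2\le\|M\|\,\xi^\dagger M\xi$ and $\xi^\dagger M\xi\le Q+3\tr M$. By~\eqref{eq:M},
\begin{equation}\label{eq:grad}
\sum_{\zeta'\sim\zeta}(Q(\zeta)-Q(\zeta'))^2\lesssim B^{-9}\,(Q(\zeta)+16B^3).
\end{equation}
If $Q(\zeta)\le4$, the right side is $O(B^{-6})$. If $Q(\zeta)>4$, then~\eqref{eq:grad} shows that $Q\ge2$ at all neighbors of $\zeta$, so $G$ vanishes at $\zeta$ and at its neighbors. Since $g$ is $1$-Lipschitz, Lemma~\ref{lem:smooth} applies with $\lambda=O(B^{-3})$. For $u=z-z_V$ and any purification of $\rho$, it gives
\begin{equation}\label{eq:Au}
\|A_uG\Psi\|\lesssim\sqrt R\,B^{-3/2}.
\end{equation}

\emph{The filter accepts the relevant product states.} Regard matrices as vectors under the Frobenius inner product, with operators acting on the left. For $t\in[0,1]$, let $y=z_V+tu$ and $\Phi_t=\mathbf JZ(y)S_0$. Since $\|y\|\le\|z\|$,
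\[
\|\Phi_t\|^2=\prod_i\big(1+(1-\mu_i)(|y_i|^2-|z_i|^2)\big)\le\exp\big(\|y\|^2-\|z\|^2+B^{-4}\|z\|^2\big)\le2 .
\]
After normalization, $Z(y)S_0$ purifies a product state. Its parameters satisfy $|c_i'|\le|y_i|$ and $\mu_i'\le|y_i|^2+s_i^2\le|y_i|^2+2B^{-4}$. In that state the outcomes are independent and $\E\,\Gamma\preceq c'c'^\dagger+\diag(\mu')$. Therefore $\E\,Q\le2\|M\|\|y\|^2+2B^{-4}\tr M\le1/2$. The Efron--Stein inequality and~\eqref{eq:grad} give $\mathrm{Var}\,Q\lesssim B^{-6}$. Since $G=1$ when $Q\le1$, Chebyshev's inequality yields $\|(1-G)\Phi_t\|\lesssim B^{-3}$.

\emph{Interpolation.} Choose a unitary $U$ such that the purification $\psi=\sqrt\rho\,U$ has $\ip{\psi,Z(z)S_0}=\|Z(z)S_0\|_\rho$. We have $\frac{d}{dt}\Phi_t=A_u^\dagger\Phi_t$. Splitting $\Psi=G\Psi+(1-G)\Psi$ and using~\eqref{eq:Au},
\[
|\ip{\Psi,\Phi_1-\Phi_0}|\le\int_0^1|\ip{A_uG\Psi,\Phi_t}|\,dt+\|(1-G)\Phi_1\|+\|(1-G)\Phi_0\|\le\alpha/4 .
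\]
Hence $\|Z(z_V)S_0\|_\rho\ge|\ip{\Psi,\Phi_0}|\ge\alpha/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:overlap}}
Extend vectors in $V$ by zero on the hot qubits. Let $\sigma_y$ be the product state proportional to $Z(y)\tau Z(y)^\dagger$. The algorithm outputs $\sigma_y$, where $y$ is $B^{-7}$ times a standard complex Gaussian vector in $V$. We pass from $\pi$ to $\sigma_y$ in five steps.

\paragraph{Step 1: A Common Form for All Qubits}
Since $\nu_i\le1/2$ and $\|\mu-\nu\|^2\lesssim R$, only $O(R)$ qubits have $\mu_i>3/4$, and all of them are hot. Replace each of these by the maximally mixed state. As $\pi_i\preceq2\cdot(I/2)$, this costs a factor $2^{-O(R)}$ in Lemma~\ref{lem:project}. The bounds on $c$, $H(\mu,\nu)$ and $\mu_i/\nu_i$ in Lemma~\ref{lem:eig} remain valid.

Now define $z_i,s_i$ by~\eqref{eq:chol} on the hot qubits too. Let $w$ equal $z_V$ on the cold qubits and $z$ on the hot ones. Let $\omega$ be the diagonal product state with $\omega_i\propto\diag(1,s_i^2)$. Since $(1-\mu_i)(1+s_i^2)\le1$ and $\alpha\ge e^{-R}$, there is an absolute constant $C$ with
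\[
\|Z(w)\sqrt\omega\|_\rho\ge e^{-CR},\qquad\|w\|^2\le CR .
\]
The mean vector $\mu^\omega$ of $\omega$ satisfies $\mu_i^\omega\le\mu_i\le B^8\nu_i$. The map $s\mapsto(1,s)/\sqrt{1+s^2}$ is $1$-Lipschitz and $|s_i-\sqrt{\mu_i/(1-\mu_i)}|\le|z_i|$. So $H(\mu^\omega,\mu)\le\|z\|^2$, and $H(\mu^\omega,\nu)\lesssim R$.

\paragraph{Step 2: Truncating the Likelihood Ratio}
View $\omega$ and $\tau$ as distributions. In each coordinate their likelihood ratio $\ell$ lies in $[0,B^8]$. With $\epsilon=1/(8\ln B)$, we claim that
\[
\ell^{1+\epsilon}-1-(1+\epsilon)(\ell-1)\le11(\sqrt\ell-1)^2 .
\]
For $\ell\le4$, concavity of $\ell^\epsilon$ bounds the left side by $(\ell-1)^2\le9(\sqrt\ell-1)^2$. For $\ell>4$, it is at most $e\ell\le4e(\sqrt\ell-1)^2$. Averaging under $\tau_i$ and multiplying over $i$ gives $\E_\omega(\omega/\tau)^\epsilon\le e^{11H(\mu^\omega,\nu)}=e^{O(R)}$.

By Markov's inequality there is $T=B^{O(R)}$ such that $\{x:\omega(x)>T\tau(x)\}$ has $\omega$-probability at most $e^{-3CR}/4$. Let $\Pi$ project onto the other strings. The bound on the columns of $Z(w)$ gives $\|Z(w)\sqrt\omega(1-\Pi)\|_F\le e^{-CR}/2$. Hence $\|Z(w)\sqrt\omega\,\Pi\|_\rho\ge e^{-CR}/2$.

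\paragraph{Step 3: Shrinking the Displacement}
Expand $Z(\theta w)=\sum_j\theta^jZ_j$ for $\theta\in\C$. Cauchy's estimate on the circle $|\theta|=2$ gives $\|Z_j\sqrt\omega\,\Pi\|_\rho\le2^{-j}e^{2CR}$. So some $j=O(R)$ has $\|Z_j\sqrt\omega\,\Pi\|_\rho\ge e^{-O(R)}$. Now $\sqrt\omega\,\Pi$ equals $\sqrt\tau$ times a diagonal matrix of norm at most $\sqrt T$. By~\eqref{eq:holder}, $\|Z_j\sqrt\tau\|_\rho\ge B^{-O(R)}$. Cauchy's estimate on the circle $|\theta|=B^{-9}$ then gives a point $\theta$ on that circle with
\[
\|Z(\theta w)\sqrt\tau\|_\rho\ge B^{-9j}\|Z_j\sqrt\tau\|_\rho\ge B^{-O(R)} .
\]

\paragraph{Step 4: Removing the Displacement on Hot Qubits}
Let $y_0=\theta z_V\in V$. Apply Fact~\ref{f:chi} to $\sigma'=Z(\theta w)\tau Z(\theta w)^\dagger$ and $\sigma=Z(y_0)\tau Z(y_0)^\dagger\succ0$. The quantity $\chi$ is a product over qubits. Put $t_i=|\theta w_i|^2\le1$. A cold qubit contributes $\tr\sigma_i\le1+t_i$. A hot qubit contributes
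\[
(1-\nu_i)(1+t_i)+\frac{(1-\nu_i)^2t_i+((1-\nu_i)t_i+\nu_i)^2}{\nu_i}\le1+\frac{5t_i}{\nu_i}\le1+5B^{12}t_i .
\]
Since $\sum_it_i\le CRB^{-18}$, we have $\chi\lesssim1$. Hence $\|Z(y_0)\sqrt\tau\|_\rho\ge B^{-O(R)}$.

\paragraph{Step 5: A Random Displacement Suffices}
Choose a unitary $U$ such that the polynomial $h(v)=\tr(U\sqrt\rho\,Z(v)\sqrt\tau)$ has $h(y_0)=\|Z(y_0)\sqrt\tau\|_\rho$. For every $v$, we have $f(\sigma_v)\ge|h(v)|e^{-\|v\|^2/2}$. The law of $y$ is invariant under multiplication by a phase, and $\log|h|$ is subharmonic on complex lines. Thus $\E\log|h(y_0+y)|\ge\log|h(y_0)|$. By~\eqref{eq:M}, $\E\|y_0+y\|^2\le1$. Therefore
\[
\E\big[-\log f(\sigma_{y_0+y})\big]\lesssim R\log B .
\]
The variable in brackets is nonnegative. By Markov's inequality, $f(\sigma_{y_0+y})\ge B^{-O(R)}$ with probability $0.99$. Since $y_0\in V$, the laws of $y$ and $y_0+y$ are at total variation distance $O(B^7\|y_0\|)=O(\sqrt R\,B^{-2})\le0.01$. So $f(\sigma_y)\ge B^{-O(R)}$ with probability $0.98$, given that the estimates in the two filters were accurate. \qed

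\section{List Learning Binary Products}\label{sec:classical}

This section proves Theorem~\ref{thm:classical}. For points $x_1,\dots,x_N$, a \emph{weight} is a vector $w\in[0,1/N]^N$. We write $w(G)=\sum_{j\in G}w_j$, $|w|=w([N])$, and $m(w)=\sum_jw_jx_j/|w|$.

\subsection{A Convex Relaxation}
For $\omega\in[0,1]^n$ and $R\ge k$, let $\mathcal T(\omega,R)=\{v\in[-1,1]^n:\sd_\omega(v)^2\le R\}$. Let $\mathcal K(\omega,R)$ be the set of linear functionals $\pE$ on polynomials in $v$ of degree at most $2k$ such that $\pE1=1$ and
\[
\pE[q^2]\ge0,\qquad\pE[q^2(1-v_i^2)]\ge0,\qquad\pE[q^2(R-\sd_\omega(v)^2)]\ge0
\]
for all $i$ and all polynomials $q$ for which the degree is at most $2k$. This set contains evaluation at each point of $\mathcal T(\omega,R)$. Squares of monomials have values in $[0,1]$, so by Cauchy--Schwarz all monomials have values in $[-1,1]$. Linear optimization over $\mathcal K(\omega,R)$ is thus a bounded semidefinite program of size $n^{O(k)}$.

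Each $\pE$ defines a seminorm $|x|=(\pE\ip{v,x}^{2k})^{1/2k}$. Indeed, $\pE\ip{v,x}^{2k}$ is nonnegative and homogeneous in $x$. It is also convex, because its second derivative in direction $y$ is $2k(2k-1)\pE[(\ip{v,x}^{k-1}\ip{v,y})^2]\ge0$.

\begin{lemma}\label{lem:moment}
Let $Y_1,\dots,Y_N\sim P_\mu$ be independent. With probability $1-n^{6k}/N$, the following holds simultaneously for all $R\ge k$, all $\omega$ with $H(\mu,\omega)\le R$, and all $\pE\in\mathcal K(\omega,R)$:
\[
\frac1N\sum_j|Y_j-\mu|^{2k}\le(36kR)^k .
\]
\end{lemma}
\begin{proof}
Let $Y,Y'\sim P_\mu$ be independent. The coordinates of $Y-Y'$ are independent and symmetric, and all positive even moments of coordinate $i$ equal $p_i=2\mu_i(1-\mu_i)$. So $\E\ip{v,Y-Y'}^{2k}$ is the sum of $\prod_bp_{i_b}v_{i_b}^{|b|}$ over all partitions of $[2k]$ into even blocks $b$ and all choices of distinct indices $i_b$.

Apply $\pE$. The constraints $1-v_i^2\ge0$ let us lower each exponent to $2$, and dropping distinctness only adds squares. So a partition with $j\le k$ blocks contributes at most $\pE(\sum_ip_iv_i^2)^j$. By Fact~\ref{f:H}(b), $p_i\le4\omega_i(1-\omega_i)+4H_i$. Hence $8R-\sum_ip_iv_i^2$ is a nonnegative combination of $1$, the $v_i^2$, the $1-v_i^2$, and $R-\sd_\omega(v)^2$. Removing one factor at a time bounds the contribution by $(8R)^j$. There are at most $\binom{2k}{j}k^{2k-j}$ partitions with $j$ blocks. By Jensen's inequality,
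\[
\E|Y-\mu|^{2k}\le\E|Y-Y'|^{2k}\le\sum_{j\le k}\binom{2k}{j}k^{2k-j}(8R)^j\le(32kR)^k .
\]
By Chebyshev's inequality, with probability $1-n^{6k}/N$ all entries of $\frac1N\sum_j(Y_j-\mu)^{\otimes2k}$ are within $n^{-2k}$ of their means. The empirical average then exceeds $\E|Y-\mu|^{2k}$ by at most $1$, for every $\pE$.
\end{proof}

\subsection{A Multifilter for Seminorms}

\begin{lemma}\label{lem:multi}
Let $a\in(0,1]$ and $\Lambda>0$. Consider a family of seminorms with an oracle that, given $w$, returns a member maximizing $\sum_jw_j|x_j-m(w)|^{2k}$. There is $\Theta\lesssim\Lambda a^{-3/k}$ and an algorithm, making $(2/a)^{k+1}\poly(N)$ oracle calls and seminorm evaluations, whose output is a set of weights with these properties.
\begin{enumerate}[label=(\roman*),nosep]
\item Each output satisfies $\sum_jw_j|x_j-m(w)|^{2k}\le\Theta^{2k}$ for every seminorm in the family.
\item Suppose $G\subseteq[N]$ has at least $aN$ elements, and some $\mu$ satisfies $\frac1N\sum_{j\in G}|x_j-\mu|^{2k}\le\Lambda^{2k}$ for every seminorm in the family. Then some output has $w(G)\ge a/2$.
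\end{enumerate}
\end{lemma}
\begin{proof}
Set
\[
q=k+1,\quad t=\lceil\log_q\log_2(4/a)\rceil,\quad r=\Lambda(32/a^3)^{1/2k},\quad\Theta=2(4t+4)\,r\,(4/a)^{1/2k}.
\]
Since $\log_2(4/a)\le k(4/a)^{1/k}$, we have $t\lesssim a^{-1/k}$, which gives the bound on $\Theta$.

\emph{The algorithm.} We grow a tree whose root is the uniform weight. Discard a node $w$ if $|w|<a/2$. Otherwise, output it if it satisfies (i). If it does not, take a seminorm violating (i), and find a data point $c$ whose ball of radius $2r$ has weight at least $a/4$. Discard the node if there is none. Let $F_i$ be the fraction of $w$ within distance $2ir$ of $c$, so that $F_1\ge a/4$.
\begin{itemize}[nosep]
\item \emph{Split.} If some $1\le i\le2t$ has $F_{i+1}\le1-a/4$ and $F_{i+1}^q+(1-F_i)^q\le1$, create two children. They are the restrictions of $w$ to $\{|x-c|\le2(i+1)r\}$ and to $\{|x-c|>2ir\}$.
\item \emph{Filter.} Otherwise create one child, with weights $w_j(1-d_j/d_{\max})$. Here $d_j=|x_j-c|^{2k}$, and $d_{\max}$ is the largest $d_j$ on the support of $w$.
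\end{itemize}
Each child has smaller support than its parent, so the depth is at most $N$. The sum of $|w|^q$ over any level is at most $1$. So each level has at most $(2/a)^q$ nodes with $|w|\ge a/2$.

\emph{In the filter case, $F_{2t+1}>1-a/4$.} Suppose not. Then $F_{i+1}^q>1-(1-F_i)^q$ for all $i\le2t$. This implies both $F_{i+1}\ge F_i^{1/q}$ and $1-F_{i+1}<(1-F_i)^q$. The first gives $F_{t+1}\ge1/2$. The second then gives $1-F_{2t+1}<2^{-q^t}\le a/4$, a contradiction.

\emph{Proof of (ii).} Consider a node with $w(G)\ge a/2$ that is not output. By Markov's inequality, the points of $G$ outside the ball $\mathcal B=\{|x-\mu|\le r\}$ have weight at most $a^3/32$. So $\mathcal B$ has weight more than $a/4$, and the node is not discarded.

In a split, one of the two regions contains $\mathcal B$, and we follow that child. It loses at most $a^3/32$ weight on $G$, and at least $a^2/8$ weight in total.

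In a filter step, $\mathcal B$ meets the ball of radius $2(2t+1)r$ around $c$. So $|\mu-c|\le(4t+3)r$, and $\sum_{j\in G}w_jd_j\le((4t+4)r)^{2k}$ by Minkowski's inequality. On the other hand, the violation of (i) and the inequalities of Minkowski and Jensen give $\sum_jw_jd_j\ge(\Theta/2)^{2k}=(4/a)((4t+4)r)^{2k}$.

In both cases, the weight lost on $G$ is at most $a/4$ times the total weight lost. The total loss along a path is at most $1$. So the path we follow keeps $w(G)\ge3a/4$, and it ends at an output.
\end{proof}

\subsection{Algorithm Description and Analysis}
The next lemma converts test bounds into Hellinger bounds.

\begin{lemma}\label{lem:convert}
Suppose $H(\nu,\omega)\le4R$, and $|\ip{v,\nu'-\nu}|\le E<R/6$ for all $v\in\mathcal T(\omega,R)$. Then $H(\nu',\nu)\le6E$.
\end{lemma}
\begin{proof}
Let $h=H(\nu',\nu)$ and $v=v(\nu',\nu)$. By Fact~\ref{f:H}(b,d), $\sd_\omega(v)\le\sqrt h+2\sqrt R$. So $v/(2+\sqrt{h/R})\in\mathcal T(\omega,R)$, and $h/2\le E(2+\sqrt{h/R})$. If $h>R$, this forces $R\le6E$. Hence $h\le R$, and then $h\le6E$.
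\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
Couple each sample $x_j\sim p$ with $Y_j\sim P_\mu$ so that they agree with probability at least $\alpha$. Let $G=\{j:x_j=Y_j\}$ and $a=\alpha/2$. With probability $1-\delta$, the set $G$ has at least $aN$ elements and the conclusion of Lemma~\ref{lem:moment} holds. Condition on this.

Let $R_*=Ck\alpha^{-8/k}$ for a large constant $C$. Suppose $R\ge R_*$, and we have a list of at most $4/a$ vectors, one of which, $\omega^*$, has $H(\mu,\omega^*)\le R$. We construct such a list for $R/2$ as follows.
\begin{enumerate}[nosep]
\item For each $\omega$ in the list, run Lemma~\ref{lem:multi} with the seminorms from $\mathcal K(\omega,R)$ and $\Lambda=6\sqrt{kR}$. Retain the outputs $w$ with $H(m(w),\omega)\le4R$.
\item Let $u$ be the pointwise maximum of the weights selected so far, initially $0$. While some retained $w$ has $|(w-u)_+|>a/4$, select it. Return the means of the selected weights, or any one vector if none was selected.
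\end{enumerate}
Since $|u|\le1$, at most $4/a$ weights are selected.

Let $E=\Theta(16/a^2)^{1/2k}\lesssim\sqrt{kR}\,\alpha^{-4/k}$. Our choice of $R_*$ ensures $E\le R/100$. Let $s$ be a weight with $|s|\ge a^2/16$. H\"older's inequality gives two bounds:
\begin{align}
|\ip{v,m(s)-m(w)}|&\le E\quad\text{for all }v\in\mathcal T(\omega,R),&&\text{if $s\le w$ and $w$ is an output for $\omega$};\label{eq:res1}\\
|\ip{v,m(s)-\mu}|&\le E\quad\text{for all }v\in\mathcal T(\omega^*,R),&&\text{if $s$ is supported on $G$}.\label{eq:res2}
\end{align}

By Lemmas~\ref{lem:moment} and~\ref{lem:multi}, the run for $\omega^*$ has an output $w^*$ with $w^*(G)\ge a/2$. Apply~\eqref{eq:res1} and~\eqref{eq:res2} to the restriction of $w^*$ to $G$. Lemma~\ref{lem:convert}, with $2E$ in place of $E$, gives $H(m(w^*),\mu)\le12E\le R$. So $H(m(w^*),\omega^*)\le4R$, and $w^*$ is retained.

Consequently $u(G)\ge a/4$ at the end, and some selected $w$ has $w(G)\ge a^2/16$. Let $s$ be its restriction to $G$. Since $w$ was retained, \eqref{eq:res1} and Lemma~\ref{lem:convert} give $H(m(s),m(w))\le6E$. Likewise~\eqref{eq:res2} gives $H(m(s),\mu)\le6E$. Therefore $H(m(w),\mu)\le24E\le R/2$, as required.

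Start from any one vector with $R=2n$, and iterate until $R<R_*$. This takes $O(\log n)$ iterations and gives accuracy $O(k\alpha^{-8/k})$. Replacing $k$ by $8k$ proves the theorem.
\end{proof}

\section{Lower Bound on the List Size}\label{sec:lb}

Both lower bounds use diagonal states, which we identify with distributions. If $\rho$ is diagonal and $\hat\pi\in\mathcal M_n$, then the diagonal of $\hat\pi$ is a product distribution $Q$, and $\ov(\rho,\hat\pi)\le\ov(\rho,Q)$. We hide the useful part of $\rho$ among sparse imitations. Let $T=\lfloor2^{n/100}\rfloor$, and for a distribution $P$ let $\hat P$ be the empirical distribution of $T$ independent samples from $P$.

\begin{lemma}\label{lem:sparse}
Suppose that under $P$ some set of at least $n/2$ coordinates is uniformly distributed. With probability $1-2^{-\Omega(n)}$, every product distribution $Q$ has $\ov(\hat P,Q)\le2^{-\Omega(n)}$.
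\end{lemma}
\begin{proof}
By Hoeffding's inequality, the samples are pairwise at Hamming distance at least $n/8$, except with probability $T^2e^{-n/16}$. Points at distance $d$ satisfy $Q(x)Q(x')\le4^{-d}$. So at most one sample has $Q(x)>2^{-n/8}$, and $\ov(\hat P,Q)\le1/T+T2^{-n/8}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb-list}]
Choose $c_1,\dots,c_L\in\{0,1\}^{\lfloor n/2\rfloor}$ at pairwise distance at least $n/8$; a random choice works. Let $P_j$ be $c_j$ followed by uniform bits. Pick $j^*$ uniformly, and let $\rho=\frac1L(P_{j^*}+\sum_{j\ne j^*}\hat P_j)$. Then $\opt\le1-1/L$.

Copies of $\rho$ can be prepared from samples. Among $N$ samples, one of the $T$ points defining some $\hat P_j$ is drawn twice with probability at most $N^2/T$. So for every $j^*$, the law of the samples is within $N^2/T$ of that of $N$ independent samples from $\frac1L\sum_jP_j$. Up to this error, the output is independent of $j^*$.

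As in Lemma~\ref{lem:sparse}, a product distribution gives probability above $2^{-n/8}$ to at most one prefix $c_j$. So except with probability $\ell/L+2^{-\Omega(n)}$, every output has overlap $2^{-\Omega(n)}$ with $P_{j^*}$ and with each $\hat P_j$. Its overlap with $\rho$ is at most the sum of these $L$ overlaps, which is $2^{-\Omega(n)}$.
\end{proof}

\section{Quantum SQ Lower Bound}\label{sec:qsq}

\begin{proof}[Proof of Theorem~\ref{thm:lb-qsq}]
\emph{Construction.} We use a standard $k$-wise independent distribution~\cite{Jof74}. Take a field of characteristic $2$ whose size lies in $[m,2m)$. Evaluate a uniformly random polynomial of degree less than $k$ at $m$ distinct points, and apply a fixed nonzero $\mathbb F_2$-linear functional to each value. Any $k$ of the resulting bits are uniform, and all $m$ vanish with probability at least $(2m)^{-k}\ge\alpha$.

For a uniformly random $m$-set $S\subseteq[n]$, let $A_S$ have this law on $S$ and independent uniform bits elsewhere. Let $P_S$ be zero on $S$ and uniform elsewhere. Then $A_S=\alpha P_S+(1-\alpha)E_S$, where $E_S$ is a distribution that is uniform outside $S$. The input is $\rho=\alpha P_S+(1-\alpha)\hat E_S$, which has $\opt\le1-\alpha$.

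\emph{Queries.} Let $U$ be the uniform distribution, and $h_S=A_S/U-1$. The Fourier coefficients of $h_S$ are bounded by $1$, and are supported on subsets of $S$ of size more than $k$. For independent $S,S'$ we have $\Pr[|S\cap S'|\ge j]\le(m^2/n)^j$. Since $2m^2/n\le n^{-1/2}$,
\[
\E|\ip{h_S,h_{S'}}_U|\le\sum_{j>k}(2m^2/n)^j\le n^{-k/2}.
\]
A query acts on diagonal states through its diagonal $\varphi:\{0,1\}^n\to[-1,1]$. Let $\epsilon_S$ be the sign of $\ip{\varphi,h_S}_U$. Then
\[
\E_S|\E_{A_S}\varphi-\E_U\varphi|=\ip{\varphi,\E_S[\epsilon_Sh_S]}_U\le\|\E_S[\epsilon_Sh_S]\|_{L^2(U)}\le n^{-k/4}.
\]
Replacing $E_S$ by $\hat E_S$ changes the value of the query by at most $T^{-1/2}\le n^{-k/4}$ in expectation.

Fix the learner's coins, and run it with the answers $\E_U\varphi$. Its queries and its output then do not depend on $\rho$. By Markov's inequality, these answers are all valid for $\rho$, except with probability $2qn^{-k/4}/t$.

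\emph{Outputs.} Let $\mathrm{BC}(P,Q)=\sum_x\sqrt{P(x)Q(x)}\ge\ov(P,Q)$, and let $Q$ be a product distribution. If $|S\cap S'|\le k\le m/2$, then $|S\triangle S'|\ge m$. Each coordinate of $S\triangle S'$ contributes a factor at most $\cos^2(\pi/8)<0.93^2$ to $\mathrm{BC}(P_S,Q)\,\mathrm{BC}(P_{S'},Q)$. So the two coefficients cannot both exceed $0.93^m$, and
\[
\Pr_S[\mathrm{BC}(P_S,Q)>0.93^m]^2\le\Pr[|S\cap S'|>k]\le n^{-k/2}.
\]
By Lemma~\ref{lem:sparse}, except with probability $(2q/t+\ell)n^{-k/4}+2^{-\Omega(n)}$, all answers are valid and every output has overlap at most $0.93^m+2^{-\Omega(n)}<2\cdot0.93^m$ with $\rho$. Success probability $2/3$ therefore forces $2q/t+\ell\ge n^{k/4}/2$.
\end{proof}

\end{document}
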